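\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\pp}{\mathscr{P}_2}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hm}{{\hat m}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\XX}{\mathsf{X}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Moment feedback stabilization of the controlled\\ non-local continuity equation}
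\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a controlled non-local continuity equation with an optional constant diffusion, a compact control set, and a vector field that is Lipschitz in the position and in the distance $W_2$. Suppose that it is asymptotically controllable, uniformly on balls. Without diffusion, this follows from the existence of a control-Lyapunov pair. We construct a globally stabilizing sample-and-hold feedback with the following property. Outside any ball around the target, and on any set of measures with bounded $q$-th moment, $q>2$, the control is determined by the signs of finitely many integrals $\int\varphi\,dm$. The same holds for $q=2$ under an additional hypothesis, which covers control-affine fields that are Lipschitz in $W_p$ for some $p<2$. An example shows that the case $q=2$ fails in general.
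\end{abstract}

\section{Introduction}

Our subject is feedback stabilization of the equation
\begin{equation}\label{eq:sys}
\partial_t m_t+\dv\big(f(x,m_t,u)\,m_t\big)=\nu\Delta m_t,\qquad m_0=m_*,
\end{equation}
at a target measure $\hm$. We ask how much the feedback has to know about the current state. For $\nu=0$, equation~\eqref{eq:sys} is the non-local continuity equation, which governs the distribution of a continuum of interacting particles receiving a common input $u$. For $\nu>0$ the particles are also subject to independent noises. In either case the state is a probability measure, whereas a sensor typically returns a few averages $\int\varphi\,dm_t$. We call such averages \emph{moments}.

In finite dimensions, Clarke, Ledyaev, Sontag and Subbotin~\cite{CLSS} proved that asymptotic controllability implies stabilization by a discontinuous feedback in the sample-and-hold sense (s-stabilization). Their proof uses the extremal shift of Krasovskii and Subbotin~\cite{KS}. Feedbacks with more structure were obtained by Ancona and Bressan~\cite{AB} and by Rifford~\cite{Rif}, and measurement errors were treated in~\cite{CLRS}. Piecewise affine control-Lyapunov functions are computed in~\cite{BBGK}.

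The closest work to ours is that of Volkov~\cite{V}. His main theorem states that, for $\nu=0$ and Lipschitz $f$, a control-Lyapunov pair yields a globally s-stabilizing feedback on the Wasserstein space. That feedback uses the whole measure: each evaluation requires an approximate minimizer of an inf-convolution and an optimal plan. Feedbacks based on moments have been designed for particular classes of systems~\cite{AHKS,NZL}. In particular, Kalise, Moschen and Pavliotis~\cite{KMP1,KMP2,KMP3} obtain local exponential stabilization of gradient-type McKean--Vlasov equations on the torus by finite-rank feedbacks, using linearization and suitably chosen actuators.

We strengthen Volkov's theorem as follows. Let $f$ satisfy his Lipschitz condition (Assumption~\ref{ass:lip}), and let $\nu\ge0$. Suppose that~\eqref{eq:sys} is asymptotically controllable, uniformly on balls. This hypothesis is necessary for s-stabilization, and for $\nu=0$ it follows from the existence of a control-Lyapunov pair.
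\begin{itemize}
\item There is a globally s-stabilizing feedback which, on every set
\[
\Big\{m:\ \int|x|^q\,dm\le C,\ \ W_2(m,\hm)>r\Big\},\qquad q>2,\quad C,r>0,
\]
depends only on the signs of finitely many moments (Theorem~\ref{thm:global}).
\item Under an additional hypothesis one can take $q=2$. It holds, for instance, if $f$ is affine in $u$ and Lipschitz in $W_p$ for some $p<2$. Then finitely many moments, even measured with small errors, suffice to bring a given $W_2$-ball into a given neighborhood of $\hm$ and to keep it there (Corollary~\ref{crl:noise}).
\item In general one cannot take $q=2$, even if the control set is finite and the feedback knows the exact values of the moments (Theorem~\ref{thm:sharp}).
\end{itemize}
The number of moments depends on the set considered. We give no estimate for it, and no rate of convergence.

There are two obstacles. First, finitely many moments do not satisfy a closed system of equations, and they do not locate a measure in $W_2$ uniformly on a ball. Second, one cannot simply evaluate a discontinuous feedback at an approximation of the state, because a fixed error may destroy stability when the sampling is arbitrarily fast. We therefore build Lyapunov functions that are themselves functions of finitely many moments.

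Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:ac} derives asymptotic controllability from a control-Lyapunov function. Section~\ref{sec:bar} contains the main tool, invariant tubes described by finitely many moments. Section~\ref{sec:local} constructs the feedback between two balls, and Section~\ref{sec:global} combines these feedbacks into a global one. Section~\ref{sec:sharp} gives the counterexample.

\section{Preliminaries}\label{sec:pre}

\subsection{General notions}

\begin{itemize}
\item $\pp$ is the space of Borel probability measures on $\rr^d$ with finite second moment. It is complete for the Wasserstein distance $W_2$. The distance of order $p$ is $W_p$.
\item $\varsigma_q(m)\triangleq(\int|x|^q\,dm)^{1/q}$ and $\KK_q(R)\triangleq\{m:\varsigma_q(m)\le R\}$. The mean of $m$ is $\bar m$.
\item The target $\hm\in\pp$ is fixed, $D(m)\triangleq W_2(m,\hm)$, and $\ball_R\triangleq\{m:D(m)\le R\}$.
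\item $\TT$ is the space of $\varphi\in C^\infty(\rr^d)$ such that $|\nabla^j\varphi(x)|\le C_j(1+|x|)$ for all $j\ge1$. It contains the constants and $|x|^2$.
\item A \emph{moment} is a function $m\mapsto\la\varphi,m\ra\triangleq\int\varphi\,dm$ with $\varphi\in\TT$. Moments are Lipschitz on bounded subsets of $\pp$.
\item For a finite set $\Phi\subset\TT$, we put $|m-\mu|_\Phi\triangleq\max_{\varphi\in\Phi}|\la\varphi,m-\mu\ra|$.
\item $y_+\triangleq\max\{y,0\}$. Convexity of sets of measures refers to mixtures.
\end{itemize}

We use the following facts from \cite[Section~7.1]{AGS}. Convergence in $W_2$ is equivalent to narrow convergence together with convergence of $\varsigma_2$. If $1\le p<q$, then $\KK_q(R)$ is compact for $W_p$, and narrow convergence in $\KK_q(R)$ implies convergence in $W_p$.

\begin{dfn}
A map is \emph{polyhedral} on $E\subseteq\pp$ if there is a finite $\Phi\subset\TT$ such that its value at $m\in E$ depends only on the signs of $\la\varphi,m\ra$, $\varphi\in\Phi$. A set is polyhedral if its indicator is polyhedral on $\pp$. A \emph{min-max function} is a function $P(m)=\min_i\max_j\la\varphi_{ij},m\ra$ with finitely many $\varphi_{ij}\in\TT$.
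\end{dfn}

The result of comparing two min-max functions is polyhedral, since it is determined by the signs of the differences of the moments involved.

\subsection{Non-local continuity equation}

The number $\nu\ge0$ is fixed. The following condition, taken from~\cite{V}, is assumed throughout.

\begin{ass}\label{ass:lip}
The control set $U$ is sequentially compact. The map $f:\rr^d\times\pp\times U\to\rr^d$ is continuous in $u$ and, for some $L\ge1$,
\[
|f(x,m,u)-f(x',m',u)|\le L\big(|x-x'|+W_2(m,m')\big).
\]
\end{ass}

In particular, $|f(x,m,u)|\le C(1+|x|+\varsigma_2(m))$.

A \emph{program} $w$ is a finite, possibly empty, list of pieces $(u_i,\tau_i)\in U\times[0,\infty)$. We identify it with the control $w(t)$ that takes the values $u_i$ successively, for the times $\tau_i$. Its duration is $|w|$ and its number of pieces is $\#w$. The solution of~\eqref{eq:sys} starting from $m$ is $S^w_tm=m_t\triangleq\Law(X_t)$, where
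\begin{equation}\label{eq:particle}
dX_t=f\big(X_t,m_t,w(t)\big)\,dt+\sqrt{2\nu}\,dB_t,\qquad\Law(X_0)=m,
\end{equation}
and $B$ is a Brownian motion independent of $X_0$. This equation has a unique square-integrable solution \cite[Section~4.2]{CD}. For $\nu=0$ it is the usual representation by characteristics. For a constant control we write $S_t^u$. By It\^o's formula,
\begin{equation}\label{eq:ito}
\frac d{dt}\la\varphi,S^u_tm\ra=\big\la\nabla\varphi\cdot f(\cdot,S_t^um,u)+\nu\Delta\varphi,\ S^u_tm\big\ra,\qquad\varphi\in\TT.
\end{equation}
The right-hand side is continuous in $t$, and bounded for $(t,m)$ in bounded sets.

The next estimates are standard. They follow from Gronwall's inequality, with the same Brownian motion used for both solutions in (c) and (d).

\begin{prp}\label{prp:est}
Given $q\ge2$ and $R,T>0$, there is $C$ such that, for all programs $w,w'$, all $m,m'\in\KK_2(R)$, and all $s,t\le T$ at which the programs are defined:
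\begin{enumerate}
\item[(a)] $\varsigma_q(S_t^wm)\le C(1+\varsigma_q(m))$;
\item[(b)] $W_2(S_t^wm,S_s^wm)\le\|X_t-X_s\|_{L^2}\le C|t-s|^{1/2}$;
\item[(c)] $W_2(S_t^wm,S_t^wm')\le e^{2Lt}W_2(m,m')$;
\item[(d)] $\displaystyle W_2(S_t^wm,S_t^{w'}m)\le e^{2Lt}\max_{s\le t}\Big\|\int_0^s\big[f(X_a,m_a,w'(a))-f(X_a,m_a,w(a))\big]da\Big\|_{L^2}$.
\end{enumerate}
Here $X$ solves~\eqref{eq:particle}.
\end{prp}

\begin{dfn}
A \emph{feedback} is a map $k:\pp\to U$. A \emph{partition} $\theta$ is a sequence of sampling times $0=t_0<t_1<\dots$ tending to infinity. The \emph{$\theta$-trajectory} of $k$ starting from $m_0=m_*$ is given by $m_t=S^{k(m_{t_i})}_{t-t_i}m_{t_i}$ for $t\in[t_i,t_{i+1}]$.
\end{dfn}

\section{Asymptotic controllability}\label{sec:ac}

An \emph{overshoot bound} is a function $M:(0,\infty)\to(0,\infty)$ such that $M(R)\ge R$, and $M(R)\to0$ as $R\to0$.

\begin{dfn}\label{dfn:ac}
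Equation~\eqref{eq:sys} is \emph{asymptotically controllable} if there is an overshoot bound $M$ with the following property. For all $0<r<R$ there is $T$ such that every $m\in\ball_R$ has a program $w$ with
\[
|w|\le T,\qquad S^w_{|w|}m\in\ball_r,\qquad S_t^wm\in\ball_{M(R)}\quad(0\le t\le|w|).
\]
\end{dfn}

\begin{rmk}
If $\nu=0$, the Dirac masses form a closed invariant set. Asymptotic controllability, and hence global stabilization, then forces $\hm$ to be a Dirac mass. Diffusion removes this restriction, which is why we allow it. For example, let $f=\bar m-x+u$ with $|u|\le1$. The mean has velocity $u$, and the centered part is an Ornstein--Uhlenbeck flow. So the equation is asymptotically controllable to the Gaussian measure $N(0,\nu I)$.
\end{rmk}

We next relate Definition~\ref{dfn:ac} to the hypothesis of~\cite{V}. The following is the subgradient of that paper, written with random variables.

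\begin{dfn}
The law of a square-integrable pair $(Y,p)$ in $\rr^d\times\rr^d$, with $\Law(Y)=\mu$, is a \emph{proximal $\eps$-subgradient} of $\phi$ at $\mu$ if there is $\kappa>0$ such that
\[
\phi(\Law Z)\ge\phi(\mu)+\EE\,p\cdot(Z-Y)-\kappa\,\EE|Z-Y|^2-\eps W_2(\mu,\Law Z)
\]
for every coupling of $(Y,p)$ with a variable $Z$ whose law is sufficiently close to $\mu$.
\end{dfn}

\begin{dfn}\label{dfn:clf}
A lower semicontinuous $\phi:\pp\to[0,\infty)$ is a \emph{control-Lyapunov function} (CLF) if:
\begin{enumerate}
\item its sublevel sets are bounded, and $s(R)\triangleq\sup_{\ball_R}\phi$ is finite and tends to $0$ as $R\to0$;
\item for all $0<r<R$ there is $\eps>0$ such that, for every proximal $\eps$-subgradient $\Law(Y,p)$ at a point $\mu$ with $r\le D(\mu)\le R$, some $u\in U$ satisfies $\EE\,p\cdot f(Y,\mu,u)\le-\eps$.
\end{enumerate}
\end{dfn}

The first member of a control-Lyapunov pair $(\phi,\psi)$ of \cite[Definition~4.4]{V} is a CLF. Indeed, it vanishes at $\hm$, is uniformly continuous on bounded sets, and has bounded sublevel sets. This gives condition~1. For a fixed small $\eps'$, its $\eps'$-subgradients satisfy the decrease inequality with right-hand side $-\psi(\mu,\eps')$, and $\psi(\cdot,\eps')$ has a lower bound $g>0$ on the annulus. So condition~2 holds with $\eps=\min\{\eps',g\}$.

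The next proof adapts the argument of~\cite{CLSS,V}. We let the parameter of the inf-convolution vary in time, so that continuity of $\phi$ is not needed.

\begin{prp}\label{prp:clf}
If $\nu=0$ and a CLF exists, then~\eqref{eq:sys} is asymptotically controllable.
\end{prp}

\begin{proof}
We use Ekeland's principle~\cite{Ek}: if $F:\pp\to[0,\infty)$ is lower semicontinuous and $\eps>0$, then for every $\mu$ there is $\mu'$ with
\[
F(\mu')+\eps W_2(\mu,\mu')\le F(\mu),\qquad F\ge F(\mu')-\eps W_2(\cdot,\mu').
\]

First we show that $\inf\{\phi(m):D(m)\ge r\}>0$ for every $r>0$. Choose $R>r$ with $\{\phi\le1\}\subseteq\ball_R$, and take $\eps$ for the pair $(r/2,R)$. Suppose that $D(m)\ge r$ and $\phi(m)\le\min\{1,\eps r/2\}$. Ekeland's principle gives a point $\mu'$ with $r/2\le D(\mu')\le R$ at which $p=0$ defines an $\eps$-subgradient. This contradicts condition~2. It follows that
\[
M(R)\triangleq R+\sup\{D(\mu):\phi(\mu)\le s(R)\}
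\]
is an overshoot bound.

Now fix $0<r<R$ and take $\eps$ for the pair $(r/2,M(R))$. For a small step $h$, put
\[
T=2s(R)/\eps,\qquad\lambda_0=4e^{4LT}s(R)/r^2,\qquad\lambda_i=\lambda_0(1+4Lh)^{-i}.
\]
Starting from $m_0=\mu_0=m\in\ball_R$, we construct states $m_i$ and auxiliary measures $\mu_i$ with
\begin{equation}\label{eq:guide}
\phi(\mu_i)+\lambda_iW_2^2(m_i,\mu_i)\le s(R)-ih\eps/2.
\end{equation}
This inequality forces $ih\le T$, and hence $\lambda_i\ge4s(R)/r^2$.

Suppose that~\eqref{eq:guide} holds and $D(m_i)>r$. Apply Ekeland's principle to $\phi+\lambda_iW_2^2(m_i,\cdot)$ at $\mu_i$, and call the resulting point $\mu_{i+1}$. Then
\[
W_2(m_i,\mu_{i+1})\le r/2,\qquad r/2\le D(\mu_{i+1})\le M(R)-R,
\]
so $D(m_i)\le M(R)-r/2$. Let $(X,Y)$ be an optimal coupling of $m_i$ and $\mu_{i+1}$, and put $p=2\lambda_i(X-Y)$. For every $Z$ coupled with $(Y,p)$,
\begin{align*}
\phi(\Law Z)-\phi(\mu_{i+1})+\eps W_2(\mu_{i+1},\Law Z)
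&\ge\lambda_i\EE\big(|X-Y|^2-|X-Z|^2\big)\\
&=\EE\,p\cdot(Z-Y)-\lambda_i\EE|Z-Y|^2.
\end{align*}
Hence $\EE\,p\cdot f(Y,\mu_{i+1},u)\le-\eps$ for some $u$. Put $m_{i+1}=S^u_hm_i$. The particle starting at $X$ arrives at $X+hf(X,m_i,u)+O(h^2)$ in $L^2$. By Assumption~\ref{ass:lip},
\[
\lambda_iW_2^2(m_{i+1},\mu_{i+1})\le(1+4Lh)\lambda_iW_2^2(m_i,\mu_{i+1})-\eps h+C\lambda_0h^2,
\]
with $C$ independent of $m$, $i$ and $h\le1$.

Choose $h$ so that $(\eps-C\lambda_0h)/(1+4Lh)\ge\eps/2$, and so that points of $\ball_{M(R)}$ move by at most $r/2$ during one step. Dividing the last inequality by $1+4Lh$ gives~\eqref{eq:guide} for $i+1$. Thus the trajectory reaches $\ball_r$ by time $T$ without leaving $\ball_{M(R)}$.
\end{proof}

Definition~\ref{dfn:ac} does not limit the number of pieces. A bound follows from Maurey's random sampling argument.

\begin{lmm}\label{lmm:pieces}
Let~\eqref{eq:sys} be asymptotically controllable, and let $0<r<R$. There is $c>0$ such that every $m\in\ball_R$ has a program $w$ with $|w|+\#w\le c$ whose trajectory stays in $\ball_{2M(R)}$ and ends in $\ball_{r/2}$.
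\end{lmm}

\begin{proof}
Take $w$ from Definition~\ref{dfn:ac} for the pair $(r/4,R)$. Divide $[0,|w|]$ into $n$ equal intervals $[s_i,s_{i+1}]$, and choose points $a_i$ in them uniformly and independently. Let $w'$ equal $w(a_i)$ on the $i$-th interval. As functions of the points $a_i$, the $L^2$-valued variables
\[
\xi_i=\int_{s_i}^{s_{i+1}}\big[f(X_{s_i},m_{s_i},w(a_i))-f(X_{s_i},m_{s_i},w(s))\big]ds
\]
are independent and centered, and have norm $O(1/n)$. By Doob's inequality, the expectation of $\max_j\|\sum_{i\le j}\xi_i\|_{L^2}^2$ is $O(1/n)$. Fix points $a_i$ for which this maximum is $O(1/n)$.

By Proposition~\ref{prp:est}(b), replacing $(X_{s_i},m_{s_i})$ by $(X_s,m_s)$ changes the sums by $O(n^{-1/2})$. Part (d) then shows that the trajectories of $w$ and $w'$ are $O(n^{-1/2})$-close, uniformly in $m$. Choose $n$ so that this distance is at most $r/4$. Then $w'$ is the required program.
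\end{proof}

\section{Moments and invariant tubes}\label{sec:bar}

\begin{dfn}
Let $q\ge2$. A map $F$ from $\pp$ to a metric space is \emph{$q$-determined} if for all $R,\eps>0$ there is a finite $\Phi\subset\TT$ such that
\[
\mu\in\KK_q(R),\quad m\in\KK_2(R),\quad|m-\mu|_\Phi\le1\quad\Longrightarrow\quad\dist\big(F(m),F(\mu)\big)\le\eps.
\]
\end{dfn}

Only $\mu$ is required to have a bounded $q$-th moment. The real $q$-determined functions are closed under linear combinations, finite maxima and minima, and limits that are uniform on bounded sets.

\begin{dfn}\label{dfn:adm}
An exponent $q\ge2$ is \emph{admissible} if:
\begin{enumerate}
\item for each $u$, the map $m\mapsto f(\cdot,m,u)$ is $q$-determined for the uniform distance between vector fields;
\item whenever $u_n\to u$, we have $\|f(\cdot,\mu,u_n)-f(\cdot,\mu,u)\|_{L^2(\mu)}\to0$ uniformly for $\mu$ in each $\KK_q(R)$.
\end{enumerate}
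\end{dfn}

\begin{lmm}\label{lmm:det}\mbox{}
\begin{enumerate}
\item[(a)] If $q>2$, then every map that is Lipschitz on bounded sets is $q$-determined, and $q$ is admissible.
\item[(b)] The function $D$ is $2$-determined.
\item[(c)] Suppose that $U$ is finite, or that $U$ is a compact subset of a Euclidean space and $f$ is affine in $u$. Suppose also that, for some $p\in[1,2)$,
\[
|f(x,m,u)-f(x,m',u)|\le C\big(W_p(m,m')+|\varsigma_2(m)-\varsigma_2(m')|\big).
\]
Then $2$ is admissible.
\end{enumerate}
\end{lmm}

\begin{proof}
Let $\varphi_1=|x|^2$, and let $\varphi_2,\varphi_3,\ldots\in C_c^\infty(\rr^d)$ be dense in $C_0(\rr^d)$. Put $\Phi_n=\{n\varphi_1,\dots,n\varphi_n\}$. Consider $\mu_n\in\KK_q(R)$ and $m_n\in\KK_2(R)$ with $|m_n-\mu_n|_{\Phi_n}\le1$. From any subsequence we can extract one along which $\mu_n$ and $m_n$ converge narrowly to the same limit. Hence $W_p(m_n,\mu_n)\to0$ for $p<2$. If $q>2$, the second moments also converge to that of the limit, so $W_2(m_n,\mu_n)\to0$. Thus the identity map into $(\pp,W_p)$ is $2$-determined for $p<2$, and the identity map into $(\pp,W_2)$ is $q$-determined for $q>2$.

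(a) It remains to check condition~2. The functions of $\mu$ appearing there are $4L$-Lipschitz, and they tend to zero pointwise by dominated convergence. The convergence is therefore uniform on the compact set $\KK_q(R)$.

(b) By uniform approximation we may assume that $\hm$ has compact support. We have
\[
D^2(m)=\varsigma_2^2(m)+\varsigma_2^2(\hm)-2\max\EE\,X\cdot Y,
\]
where the maximum is over couplings of $m$ and $\hm$. By the gluing lemma, this maximum is Lipschitz in $m$ for $W_1$. Hence $D^2$ is $2$-determined, and so is $D$.

(c) Condition~1 follows from the first paragraph, since $\varsigma_2^2$ is a moment. Condition~2 is clear for finite $U$. In the affine case, the growth bound on $f$ gives $|f(x,m,u)-f(x,m,v)|\le C|u-v|(1+|x|+\varsigma_2(m))$.
\end{proof}

\begin{lmm}\label{lmm:net}
Let $q$ be admissible, and let $R,T,\eps>0$. There is a finite $U_0\subseteq U$ such that every $u\in U$ has some $v\in U_0$ with $W_2(S^u_t\mu,S_t^v\mu)\le\eps$ for all $\mu\in\KK_q(R)$ and $t\le T$.
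\end{lmm}

\begin{proof}
By sequential compactness and condition~2, for every $R'$ the set $U$ is totally bounded for the pseudometric $\sup_{\mu\in\KK_q(R')}\|f(\cdot,\mu,u)-f(\cdot,\mu,v)\|_{L^2(\mu)}$. Now apply Proposition~\ref{prp:est}(a),(d).
\end{proof}

The next lemma encloses a bundle of trajectories in a thin invariant tube $\{Q\le1\}$ whose sections are described by finitely many moments. Tubes around trajectories play a similar role in~\cite{AB}. The smoothing step is in the spirit of Krylov's shaking of the coefficients~\cite{Kr}.

\begin{lmm}\label{lmm:tube}
Let $q$ be admissible, $u\in U$, $0<h\le1/(40L)$ and $R>0$, and let $\Phi\subset\TT$ be finite. Write $S_t=S_t^u$. Then $\KK_q(R)$ splits into finitely many sets $N$, each of which has a function
\[
Q(t,m)=\sum_\alpha\la\psi_\alpha(t,\cdot),m\ra_+^2,\qquad t\ge0,
\]
with the following properties. The sum is finite, and the $\psi_\alpha$ are smooth and satisfy
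\begin{equation}\label{eq:growth}
|\partial_t^l\psi_\alpha|\le C_l(1+|x|^2),\qquad|\partial_t^l\nabla^j\psi_\alpha|\le C_{jl}(1+|x|)\qquad(l\ge0,\ j\ge1).
\end{equation}
Moreover:
\begin{enumerate}
\item $Q(0,\mu)=0$ for all $\mu\in N$;
\item if $t\in[0,h]$, $m\in\KK_2(R)$ and $Q(t,m)\le1$, then $|m-S_t\mu|_\Phi\le1$ for all $\mu\in N$;
\item for the same $(t,m)$, we have $Q(t+\sigma,S_\sigma m)\le Q(t,m)$ for all sufficiently small $\sigma>0$.
\end{enumerate}
\end{lmm}

\begin{proof}
\emph{Step 1: the sets $N$.} Choose $R'$ so that, for $t\le1$, the map $S_t$ sends $\KK_q(R)$ into $\KK_q(R'-1)$ and $\KK_2(R)$ into $\KK_2(R'-1)$. Choose $\rho\in(0,1/8]$ so small that the pseudometric
\[
\dd(m,m')\triangleq\max\Big\{L^{-1}\sup_x|f(x,m,u)-f(x,m',u)|,\ \ 8\rho\,|m-m'|_\Phi\Big\}
\]
satisfies $\dd\le W_2$ on $\KK_2(R')$. By admissibility, there is a finite $\Psi\subset\TT$ such that
\begin{equation}\label{eq:Psi}
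\mu'\in\KK_q(R'),\quad m'\in\KK_2(R'),\quad|m'-\mu'|_\Psi\le1\quad\Longrightarrow\quad\dd(m',\mu')\le\rho.
\end{equation}
By~\eqref{eq:ito}, the functions $t\mapsto\la\varphi,S_t\mu\ra$, with $\varphi\in\Psi$ and $\mu\in\KK_q(R)$, are uniformly bounded and equi-Lipschitz on $[0,2h]$. By the Arzel\`a--Ascoli theorem, we can split $\KK_q(R)$ into finitely many nonempty sets $N$ so that, for all sufficiently small $\tau$,
\begin{equation}\label{eq:N}
|S_t\mu-S_{t'}\mu'|_\Psi\le1\qquad\big(\mu,\mu'\in N,\quad t,t'\in[0,2h],\quad|t-t'|\le2\tau\big).
\end{equation}

Fix $N$ and $\mu^\circ\in N$. Put $\mu_t^\circ=S_t\mu^\circ$ and $b_t=f(\cdot,\mu^\circ_t,u)$. For $0\le t\le s\le2h$, let $\XX_{t,s}$ be the stochastic flow of $dX=b_t(X)\,dt+\sqrt{2\nu}\,dB$. Fix $\tau$ so that $h/\tau$ is an integer, \eqref{eq:N} holds, and
\begin{equation}\label{eq:short}
\|\XX_{t,s}(\xi)-\xi\|_{L^2}\le\rho\qquad\text{whenever }\|\xi\|_{L^2}\le R+1,\quad s-t\le2\tau.
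\end{equation}

Call a square-integrable adapted process $Y$ a \emph{perturbed path} if
\[
dY_t=\big(b_t(Y_t)+e_t\big)dt+\sqrt{2\nu}\,dB_t,\qquad|e_t|\le10L\rho.
\]
Since $e^{2Lh}\le2$, Gronwall's inequality gives, pathwise,
\begin{equation}\label{eq:flow}
|\XX_{t',s}(Y_{t'})-\XX_{t,s}(Y_t)|\le20L\rho\,(t'-t)\le\rho,\qquad t\le t'\le s.
\end{equation}

\emph{Step 2: separation.} Let $s$ belong to the grid $\{\tau,2\tau,\dots,h+\tau\}$. Let $\mathscr R_s$ be the set of laws of sums $\xi+\zeta$, where $|\zeta|\le3\rho$ almost surely and $\Law(\xi)$ lies in the convex hull of
\[
\{S_{s'}\mu:\ \mu\in N,\ s-\tau\le s'\le s\}.
\]
The set $\mathscr R_s$ is convex and is contained in $\KK_q(R')$. By~\eqref{eq:N} and~\eqref{eq:Psi}, we have $\dd(\cdot,\mu_s^\circ)\le\rho$ on the convex hull. Hence $\dd(\cdot,\mu_s^\circ)\le4\rho$ on $\mathscr R_s$.

The vectors $(\la\varphi,m'\ra)_{\varphi\in\Psi}$ with $m'\in\mathscr R_s$ form a bounded convex set $\mathscr C$ in a finite-dimensional space. Let $O$ be its open $1$-neighborhood in the maximum norm. For each $y\in\partial O$ there is an affine function that is nonpositive on $\mathscr C$ and exceeds $1$ at $y$. By compactness, finitely many such functions suffice for all of $\partial O$. The set where they are all at most $1$ is convex, contains $\mathscr C$ and misses $\partial O$, so it lies in $O$.

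An affine function of moments is again a moment. Using~\eqref{eq:Psi}, we thus obtain a finite $\Gamma_s\subset\TT$ such that
\begin{gather}
\la\varphi,m'\ra\le0\qquad(\varphi\in\Gamma_s,\ m'\in\mathscr R_s),\label{eq:in}\\
m'\in\KK_2(R'),\quad\max_{\varphi\in\Gamma_s}\la\varphi,m'\ra\le1\quad\Longrightarrow\quad\dd(m',\mu_s^\circ)\le5\rho.\label{eq:out}
\end{gather}

\emph{Step 3: the test functions.} The indices are the pairs $\alpha=(s,\varphi)$ with $s$ in the grid and $\varphi\in\Gamma_s$. For $0\le t\le s$, put
\[
\psi^0_\alpha(t,x)=\EE\max_{|z|\le20L\rho(s-t)}\varphi\big(\XX_{t,s}(x)+z\big).
\]
If $Y$ is a perturbed path, then by~\eqref{eq:flow} the balls with center $\XX_{t,s}(Y_t)$ and radius $20L\rho(s-t)$ decrease with $t$. The flow $\XX_{t,s}$ is independent of $Y_t$. Therefore
\begin{equation}\label{eq:mono}
t\mapsto\EE\,\psi^0_\alpha(t,Y_t)\quad\text{is nonincreasing.}
\end{equation}

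Let $\omega$ be a smooth probability density with compact support in $(0,\tau/2)\times\{|z|<\rho\}$. Let $\chi_s$ be smooth and nonincreasing, equal to $1$ for $t\le s-\tau$ and to $0$ for $t\ge s-\tau/2$. For $0\le t\le s-\tau/2$, put
\[
\psi^1_\alpha(t,x)=\iint\psi_\alpha^0(t+a,x+z)\,\omega(a,z)\,da\,dz,\qquad\psi_\alpha(t,x)=\chi_s(t)\psi^1_\alpha(t,x),
\]
and extend $\psi_\alpha$ by zero to later times. The function $\psi^0_\alpha$ is continuous, has quadratic growth, and satisfies
\[
|\psi_\alpha^0(t,x)-\psi_\alpha^0(t,y)|\le C(1+|x|+|y|)|x-y|.
\]
Differentiating the kernel therefore gives~\eqref{eq:growth}.

\emph{Step 4: property 1.} Let $\mu\in N$, and let $(a,z)$ be in the support of $\omega$. Let $Z$ solve~\eqref{eq:particle} with the control $u$, starting at time $a$ with law $\mu$. By~\eqref{eq:N} and~\eqref{eq:Psi}, the drift of $Y=Z+z$ differs from $b_t(Y_t)$ by at most
\[
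L|z|+L\,\dd(S_{t-a}\mu,\mu_t^\circ)\le2L\rho.
\]
So~\eqref{eq:flow} with $t'=s$ gives $|\XX_{a,s}(Y_a)-Z_s|\le2\rho$. Consequently,
\[
\la\psi_\alpha^0(a,\cdot+z),\mu\ra\le\EE\max_{|\zeta|\le3\rho}\varphi(Z_s+\zeta)\le0.
\]
The last inequality follows from~\eqref{eq:in}, using a measurable choice of the maximizer and $\Law(Z_s)=S_{s-a}\mu$. Integration against $\omega$ proves property~1.

\emph{Step 5: property 2.} Choose a grid point $s\in[t+\tau,t+2\tau]$. Then $\chi_s(t)=1$. Let $m'$ be the law of $\XX_{t+a,s}(\xi+z)$, where $\xi$ has law $m$, the pair $(a,z)$ has density $\omega$, and $\xi$, $(a,z)$, $B$ are independent. For $\alpha=(s,\varphi)$,
\[
\la\varphi,m'\ra\le\la\psi_\alpha(t,\cdot),m\ra\le1.
\]
By~\eqref{eq:short}, $W_2(m,m')\le2\rho$. Hence~\eqref{eq:out} applies and gives $\dd(m,\mu_s^\circ)\le7\rho$. By~\eqref{eq:N} and~\eqref{eq:Psi},
\begin{equation}\label{eq:close}
\dd(m,S_{t'}\mu)\le8\rho\qquad(\mu\in N,\quad t\le t'\le t+\tau).
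\end{equation}
The case $t'=t$ gives property~2.

\emph{Step 6: property 3.} The terms of $Q$ with $t\ge s-\tau/2$ vanish at time $t$ and afterwards. Consider any other index $\alpha$, and let $(a,z)$ be in the support of $\omega$. Let $Z$ solve~\eqref{eq:particle} with the control $u$, starting at time $t+a$ with law $m$. By~\eqref{eq:close},
\[
\dd(S_\sigma m,\mu^\circ_{t+a+\sigma})\le9\rho
\]
for small $\sigma\ge0$, uniformly in $(a,z)$. So $Z+z$ is a perturbed path for a short time. Applying~\eqref{eq:mono} and integrating against $\omega$, we get
\[
\la\psi^1_\alpha(t+\sigma,\cdot),S_\sigma m\ra\le\la\psi_\alpha^1(t,\cdot),m\ra.
\]
Since $\chi_s$ is nonnegative and nonincreasing, no term of $Q$ increases.
\end{proof}

\begin{crl}\label{crl:prop}
If $2$ is admissible and $F$ is $2$-determined, then $F\circ S_t^w$ is $2$-determined for every program $w$ and every $t\le|w|$.
\end{crl}

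\begin{proof}
It suffices to treat $S_h^u$ with $h\le1/(40L)$. Given $R_0$ and $\eps$, choose $R$ so that trajectories from $\KK_2(R_0)$ stay in $\KK_2(R)$ up to time $h$. Take $\Phi$ corresponding to $F$, $R$ and $\eps$, and apply Lemma~\ref{lmm:tube} with $q=2$. Let $\Phi'$ consist of large multiples of the functions $\psi_\alpha(0,\cdot)$, for all the sets $N$.

If $m,\mu\in\KK_2(R_0)$, $\mu\in N$ and $|m-\mu|_{\Phi'}\le1$, then $Q(0,m)\le1$ by property~1. By continuity and property~3, $Q(t,S_t^um)\le1$ on $[0,h]$. Property~2 gives $|S_h^um-S_h^u\mu|_\Phi\le1$, as required.
\end{proof}

\section{Local stabilization}\label{sec:local}

In this section, equation~\eqref{eq:sys} is asymptotically controllable and $0<r<R$ are fixed. Let $c$ be given by Lemma~\ref{lmm:pieces}, and put $\Lambda=2(c+2)/r$. Define
\begin{gather*}
J(m,w)\triangleq|w|+\#w+\Lambda\big(D(S^w_{|w|}m)-r/2\big)_++\Lambda\max_{t\le|w|}\big(D(S_t^wm)-2M(R)\big)_+,\\
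V(m)\triangleq\inf_wJ(m,w),\qquad A\triangleq\{V\le c+1\}\setminus\ball_r.
\end{gather*}
The term $\#w$ is a switching cost, as in the work of Capuzzo Dolcetta and Evans~\cite{CE}. It makes $V$ decrease along a constant control for a uniform length of time.

\begin{lmm}\label{lmm:value}\mbox{}
\begin{enumerate}
\item $V$ is nonnegative, Lipschitz on bounded sets, and $q$-determined for every admissible $q$.
\item $\ball_R\subseteq\{V\le c\}$ and $\{V\le c+1\}\subseteq\ball_{3M(R)}$.
\item There is $h\in(0,1/(40L)]$ such that every $m\in A$ has a control $u(m)\in U$ with
\[
V\big(S_t^{u(m)}m\big)\le V(m)-t\qquad(0\le t\le h).
\]
\end{enumerate}
\end{lmm}

\begin{proof}
1. On a bounded set the cost of the empty program is bounded, so only programs with $|w|+\#w\le C$ matter. For these, $J(\cdot,w)$ is $2\Lambda e^{2LC}$-Lipschitz. Hence $V$ is Lipschitz on bounded sets, and Lemma~\ref{lmm:det}(a) settles the case $q>2$.

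Suppose that $2$ is admissible. Each $J(\cdot,w)$ is $2$-determined by Lemma~\ref{lmm:det}(b) and Corollary~\ref{crl:prop}, because the maximum over $t$ is approximated, uniformly on bounded sets, by maxima over finite grids. In a program with $|w|+\#w\le C$, round the durations to a fine grid and replace the controls by those of Lemma~\ref{lmm:net}. By Proposition~\ref{prp:est}, this changes $J$ by an arbitrarily small amount, uniformly on the bounded set. Thus on that set $V$ is a uniform limit of finite minima of $2$-determined functions.

2. This follows from Lemma~\ref{lmm:pieces} and from $V\ge\Lambda(D-2M(R))_+$.

3. Choose $h$ so that $|V(S^u_tm)-V(m)|<1/2$ for all $m\in A$, $u\in U$ and $t\le h$. For $m\in A$, take a minimizing sequence $w_n$ with $J(m,w_n)\le V(m)+1/2$. The empty program costs more than $c+2$, so $w_n$ has a first piece $(u_n,\tau_n)$. Deleting this piece gives
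\[
V(S^{u_n}_{\tau_n}m)\le J(m,w_n)-1\le V(m)-1/2.
\]
Hence $\tau_n>h$. Shortening the first piece by $t\le h$ gives $V(S_t^{u_n}m)\le J(m,w_n)-t$. Let $u(m)$ be the limit of a subsequence of $(u_n)$. Proposition~\ref{prp:est}(d) and dominated convergence allow us to pass to the limit.
\end{proof}

Fix $R_*$ and $\delta\in(0,h]$ so that, whenever $V(m)\le c+1$ and $u\in U$,
\begin{equation}\label{eq:delta}
\varsigma_2^2(S^u_tm)\le R_*^2-2\quad(t\le h),\qquad|V(S_t^um)-V(m)|\le h/8\quad(t\le\delta).
\end{equation}
Put $\KK=\KK_2(R_*)$. We now replace $V$ by min-max functions. It is important that $\delta$ does not depend on the parameters of the next lemma.

\begin{lmm}\label{lmm:pairs}
Let $q$ be admissible, $\varrho>0$ and $0<\eps\le h/16$. There is a finite family of pairs $(P,u)$, where $P$ is a min-max function and $u\in U$, such that:
\begin{enumerate}
\item every pair satisfies $P\ge V-4\eps$ on $\KK$;
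\item for each $\mu\in A\cap\KK_q(\varrho)$, some pair satisfies $P(\mu)\le V(\mu)-\eps$;
\item for every pair, if $P(m)\le V(m)\le c+1$, then $P(S_t^um)\le P(m)-t/4$ for $0\le t\le\delta$.
\end{enumerate}
\end{lmm}

\begin{proof}
By Lemmas~\ref{lmm:value} and~\ref{lmm:net}, we can split $A\cap\KK_q(\varrho)$ into finitely many nonempty sets $N$, each with a control $u$ and a number $v\ge0$ such that
\[
v\le V(\mu)\le v+\eps,\qquad V(S_t^u\mu)\le V(\mu)-t+\eps\qquad(\mu\in N,\ t\le h).
\]
Since $V$ is $q$-determined, there is a finite $\Phi$ such that $|m-S^u_t\mu|_\Phi\le1$ implies $V(m)\le V(S_t^u\mu)+\eps$, for $m\in\KK$, $\mu\in N$ and $t\le h$. Apply Lemma~\ref{lmm:tube} with the radius $\max\{\varrho,R_*\}$, and refine the sets $N$ so that each of them has a function $Q$. We construct one pair for each $N$.

Put
\[
H(t,m)=v-\eps-t/2+\Big(1+\sup_\KK V\Big)Q(t,m).
\]
Then $H(0,\mu)\le V(\mu)-\eps$ for $\mu\in N$. Also,
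\begin{equation}\label{eq:H}
H(t,m)\ge V(m)-4\eps+t/2\qquad(m\in\KK,\ 0\le t\le h).
\end{equation}
This is clear if $Q(t,m)>1$. If $Q(t,m)\le1$, it follows from property~2 of Lemma~\ref{lmm:tube}, which gives $V(m)\le v+3\eps-t$.

Take a bounded interval with integer ends whose interior contains $0$ and the closure of the set of values $\la\psi_\alpha(t,\cdot),m\ra$, $t\le h$, $m\in\KK$. On it, interpolate $y\mapsto y_+^2$ linearly at the points of $n^{-1}\mathbb Z$, and continue the interpolant affinely outside. The resulting function is convex and vanishes for $y\le0$. On the interval it lies between $y_+^2$ and $y_+^2+n^{-2}$, and its one-sided slopes are within $2/n$ of $2y_+$.

Let $H_n$ be obtained from $H$ by using this function in place of $y_+^2$. Each $H_n(t,\cdot)$ is a maximum of finitely many moments. So
\[
P(m)\triangleq\min_{0\le i\le n}H_n(s_i,m),\qquad s_i=ih/n,
\]
is a min-max function, and it has properties 1 and 2.

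We claim that, for large $n$,
\begin{equation}\label{eq:claim}
m\in\KK,\ \ P(m)\le V(m)+h/8\quad\Longrightarrow\quad P(S^u_\sigma m)\le P(m)-\sigma/4\ \text{ for small }\sigma>0.
\end{equation}
Let the index $i$ attain the minimum at $m$. Then $Q(s_i,m)\le1$. Moreover $i<n$, because~\eqref{eq:H} gives $H(h,m)\ge V(m)+h/4$. By minimality,
\[
H(s_{i+1},m)\ge H(s_i,m)-O(n^{-2}).
\]
Here and below the constants are uniform on $\KK$. By~\eqref{eq:growth}, $\partial_tH$ is Lipschitz in $t$, so $\partial_tH(s_i,m)\ge-O(1/n)$. Property~3 of Lemma~\ref{lmm:tube} gives
\[
\partial_tH(s_i,m)+\frac d{d\sigma}\Big|_{\sigma=0}H(s_i,S_\sigma^um)\le-\frac12.
\]
The time derivatives of the moments involved are bounded, by~\eqref{eq:ito}. Hence the right derivative of $\sigma\mapsto H_n(s_i,S^u_\sigma m)$ at $0$ is at most $-1/2+O(1/n)$. This proves~\eqref{eq:claim}.

Finally, let $P(m)\le V(m)\le c+1$. Let $[0,t_*]$ be the largest subinterval of $[0,\delta]$ starting at $0$ on which the inequality of property~3 holds. By~\eqref{eq:delta}, the measure $m'=S^u_{t_*}m$ lies in $\KK$ and satisfies $P(m')\le V(m)\le V(m')+h/8$. So~\eqref{eq:claim} excludes $t_*<\delta$.
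\end{proof}

\begin{thm}\label{thm:local}
Let~\eqref{eq:sys} be asymptotically controllable, let $0<r<R$, and let $c$ and $\delta$ be as above. There are a set $\GG$ with $\ball_R\subseteq\GG\subseteq\ball_{3M(R)}$, a function $\tilde V:\GG\to[-1,c]$, and a map $k:\GG\setminus\ball_r\to U$ with the following properties.
\begin{enumerate}
\item If $m\in\GG\setminus\ball_r$ and $t\le\delta$, then $S_t^{k(m)}m\in\GG$ and $\tilde V(S_t^{k(m)}m)\le\tilde V(m)-t/4$.
\item For every admissible $q$ and every $\varrho>0$, the map $k$ is polyhedral on $E=(\GG\setminus\ball_r)\cap\KK_q(\varrho)$, and there is a polyhedral set $\GG'$ with $E\subseteq\GG'\subseteq\GG$.
\end{enumerate}
\end{thm}

\begin{proof}
If $2$ is admissible, take the family of Lemma~\ref{lmm:pairs} for $(q,\varrho,\eps)=(2,R_*,h/16)$. Otherwise, take one family for each $n\ge1$, with
\[
q_n=2+1/n,\qquad\varrho_n=n,\qquad\eps_n=2^{-n}h/16.
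\]
List the pairs as $(P_j,u_j)$, one family after another. On $\KK$, put
\[
\tilde V=\min\Big\{V,\ \inf_jP_j\Big\},\qquad\GG=\{m\in\KK:\tilde V(m)\le c\}.
\]
Then $V-1\le\tilde V\le V$, so the inclusions for $\GG$ follow from Lemma~\ref{lmm:value}. Also, $\GG\setminus\ball_r\subseteq A$.

Let $m\in\GG\setminus\ball_r$. If $\tilde V(m)=V(m)$, put $k(m)=u(m)$. If $\tilde V(m)<V(m)$, the infimum is attained, by property~1 of Lemma~\ref{lmm:pairs} and because $\eps_n\to0$. In this case put $k(m)=u_j$, where $j$ is the least minimizing index. Assertion~1 follows from Lemma~\ref{lmm:value} in the first case, and from property~3 of Lemma~\ref{lmm:pairs} in the second. The trajectory stays in $\KK$ by~\eqref{eq:delta}.

For assertion~2, we check that $\tilde V<V$ on $E$, and that all minimizing indices on $E$ are bounded by some $j_0$. If $2$ is admissible, this is immediate from $A\subseteq\KK$. Otherwise $\KK_q(\varrho)\subseteq\KK_{q_n}(n)$ for some $n$. Then $\tilde V\le V-\eps_n$ on $E$, while all functions of the families $n+3,n+4,\dots$ exceed $V-\eps_n$.

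Thus, on $E$, the map $k$ is determined by comparisons among $P_1,\dots,P_{j_0}$. We can take $\GG'=\{m\in\KK:\min_{j\le j_0}P_j(m)\le c\}$.
\end{proof}

\section{Global stabilization}\label{sec:global}

\begin{dfn}\label{dfn:s}
A feedback is \emph{s-stabilizing} if there is an overshoot bound $M'$ with the following property. For all $0<r<R$ there are $\delta,T>0$ such that every $\theta$-trajectory that starts in $\ball_R$ and has steps at most $\delta$ satisfies
\begin{equation}\label{eq:stab}
D(m_t)\le M'(R)\quad(t\ge0),\qquad D(m_t)\le r\quad(t\ge T).
\end{equation}
\end{dfn}

This implies s-stabilization in the sense of~\cite{V}, where the steps are also bounded below.

We combine the local feedbacks along nested sets, as in~\cite{CLSS,V}. Let~\eqref{eq:sys} be asymptotically controllable. Choose radii $R_i$, $i\in\mathbb Z$, with $6M(R_{i-1})\le R_i$. They tend to $0$ as $i\to-\infty$ and to $\infty$ as $i\to\infty$. Apply Section~\ref{sec:local} to each pair $(R_{i-1},R_i)$, and give the resulting objects the index $i$. Then
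\begin{equation}\label{eq:nest}
\ball_{R_i}\subseteq\GG_i\subseteq\ball_{R_{i+1}/2}.
\end{equation}
Decrease $\delta_i$ so that no trajectory from $\ball_{R_i/2}$ leaves $\ball_{R_i}$ within time $\delta_i$. The sets $\GG_i\setminus\GG_{i-1}$ partition $\pp\setminus\{\hm\}$. Define
\[
\hat k(m)\triangleq k_i(m)\qquad\text{for }m\in\GG_i\setminus\GG_{i-1},
\]
and choose $\hat k(\hm)$ arbitrarily.

\begin{lmm}\label{lmm:inv}
Suppose that a $\theta$-trajectory of $\hat k$ has steps at most $\delta_i$ and lies in $\GG_i$ at a sampling time $t_j$. Then it stays in $\GG_i$ afterwards, and it lies in $\GG_{i-1}$ at some sampling time in $[t_j,t_j+4(c_i+1)]$.
\end{lmm}

\begin{proof}
A step that starts in $\GG_{i-1}$ stays in $\ball_{R_i}\subseteq\GG_i$, by~\eqref{eq:nest} and the choice of $\delta_i$. By Theorem~\ref{thm:local}, a step that starts in $\GG_i\setminus\GG_{i-1}$ stays in $\GG_i$ and lowers $\tilde V_i$ by at least a quarter of its length. Since $-1\le\tilde V_i\le c_i$, consecutive steps of the second kind have total length at most $4(c_i+1)$.
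\end{proof}

\begin{thm}\label{thm:global}
Let Assumption~\ref{ass:lip} hold, and let $\nu\ge0$. The following are equivalent.
\begin{enumerate}
\item Equation~\eqref{eq:sys} is asymptotically controllable.
\item There is an s-stabilizing feedback that is polyhedral on $\KK_q(\varrho)\setminus\ball_r$ for all $\varrho,r>0$ and all admissible $q$, in particular for all $q>2$.
\end{enumerate}
If $\nu=0$, both statements hold whenever a CLF exists, and hence whenever there is a control-Lyapunov pair in the sense of~\cite{V}.
\end{thm}

\begin{proof}
A $\theta$-trajectory on a finite interval is generated by a program, so 2 implies 1. The last assertion follows from Proposition~\ref{prp:clf}. It remains to assume 1 and to check that $\hat k$ satisfies 2.

Given $0<r<R$, let $N$ be the least integer with $R\le R_N$, and choose $I<N$ with $R_{I+1}\le r$. Put
\[
M'(R)=R_{N+1},\qquad\delta=\min_{I\le i\le N+1}\delta_i,\qquad T=\sum_{i=I}^N8(c_i+1).
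\]
Then $M'$ is an overshoot bound. By Lemma~\ref{lmm:inv}, a trajectory from $\ball_R$ stays in $\GG_N$, enters $\GG_I$ by time $T$, and stays there. By~\eqref{eq:nest}, this gives~\eqref{eq:stab}.

Now fix $\varrho,r>0$ and an admissible $q$. For $m\in\KK_q(\varrho)\setminus\ball_r$, the least index $i(m)$ with $m\in\GG_i$ ranges over a finite interval of integers. By Theorem~\ref{thm:local}, we have $m\in\GG'_{i(m)}$, while $m\notin\GG_i'$ for $i<i(m)$. So $i(m)$ is the least index in that interval with $m\in\GG'_i$. It is therefore a polyhedral function of $m$. On each of its level sets, $\hat k=k_i$ is polyhedral by the same theorem.
\end{proof}

\begin{rmk}
By Proposition~\ref{prp:est}(a), all trajectories from $\KK_q(R)$ stay in one set $\KK_q(\varrho)$ up to time $T$. So, for admissible $q$, one finite list of signs steers all of them into $\ball_r$, however fast the sampling is.
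\end{rmk}

If $2$ is admissible, one finite list also keeps the state near the target, and its moments need not be known exactly. As in~\cite{CLRS}, the tolerated error is proportional to the smallest step.

\begin{crl}\label{crl:noise}
Let~\eqref{eq:sys} be asymptotically controllable, and let $2$ be admissible. Given $0<r<R$, take $M'$, $\delta$ and $T$ from the preceding proof. There are $\varphi_1,\dots,\varphi_n\in\TT$ and a map $\varkappa:\rr^n\to U$ with finite range such that the controls
\[
\varkappa\big(\la\varphi_1,m_{t_j}\ra+e_{1j},\ \dots,\ \la\varphi_n,m_{t_j}\ra+e_{nj}\big)\qquad\text{on }[t_j,t_{j+1})
\]
give~\eqref{eq:stab} whenever $m_*\in\ball_R$, the steps lie in $[\hat\delta,\delta]$ for some $\hat\delta>0$, and all $|e_{lj}|\le\hat\delta/32$.
\end{crl}

\begin{proof}
For each level $i\in\{I,\dots,N\}$, use the finite family of pairs from the proof of Theorem~\ref{thm:local}, for which $\eps_i=h_i/16$. Measure $\varsigma_2^2$ and all moments that occur in these families. Each function $P$ is then computed with error at most $\eta=\hat\delta/32\le\eps_i/2$.

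Let $p_i$ be the least computed value at level $i$. Call this level \emph{open} if $p_i\le c_i$ and the measured value of $\varsigma_2^2$ is at most $R_{*,i}^2-1$. The map $\varkappa$ selects the lowest open level and returns the control of the first pair attaining $p_i$. If no level is open, it returns a fixed control.

If level $i$ is open at $m$, then $m\in\KK_2(R_{*,i})$, and property~1 of Lemma~\ref{lmm:pairs} gives $p_i\ge V_i(m)-1$. Hence $p_i\ge-1$, $V_i(m)\le c_i+1$ and $m\in\ball_{R_{i+1}/2}$. By property~2, level $i$ is open whenever $R_{i-1}<D(m)\le R_i$.

Suppose that $D(m)>R_{I-1}$ and that $i$ is the lowest open level. Then $D(m)>R_{i-1}$, so $m\in A_i$. The selected pair satisfies
\[
P(m)\le p_i+\eta\le V_i(m)-\eps_i+2\eta\le V_i(m).
\]
By property~3, a step of length $t$ lowers $p_i$ by at least $t/4-2\eta\ge t/8$. By~\eqref{eq:delta}, level $i$ is open again after this step.

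It follows that some sampled state lies in $\ball_{R_{I-1}}$ by time $T$. A step from this ball ends in $\ball_{R_I}$. So at each later sampling time, either the state is in $\ball_{R_{I-1}}$ or level $I$ is open. Thus all sampled states lie in $\ball_{R_{N+1}/2}$, and from that time on they lie in $\ball_{R_{I+1}/2}$. The choice of $\delta$ gives~\eqref{eq:stab}.
\end{proof}

\section{A counterexample at the exponent two}\label{sec:sharp}

We show that $q=2$ cannot be included in Theorem~\ref{thm:global} without an additional hypothesis. Let $d=2$, $\nu=0$, $\hm=\delta_0$ and $U=\{-1,0,1\}^2$. The example rests on the fact that moments cannot detect over how many scales the second moment of a measure is spread.

Fix a unit vector $\mathbf e$. For $n\ge1$, put
\[
\pi_n=(1-4^{-n})\delta_0+\tfrac12\,4^{-n}\big(\delta_{2^n\mathbf e}+\delta_{-2^n\mathbf e}\big).
\]
For a finitely supported probability vector $a$, put $\eta_a=\sum_na_n\pi_n$. These measures are centered and have $\varsigma_2=1$. For $j\ge1$, let $E_j$ be the set of measures $0.9\,\eta_a+0.1\,\eta_b$, where $a$ is uniform on some set of $2^j$ indices and $b$ is arbitrary.

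\begin{lmm}\label{lmm:shapes}\mbox{}
\begin{enumerate}
\item There is $c_0>0$ such that $W_2(\eta,\eta')\ge c_0$ whenever $\eta\in E_j$, $\eta'\in E_{j'}$ and $j\ne j'$.
\item For every finite $\Psi\subset\TT$, there are measures $\eta^j\in E_j$, $j\ge1$, such that $\la\varphi,\eta^j\ra$ is independent of $j$ for each $\varphi\in\Psi$.
\end{enumerate}
\end{lmm}

\begin{proof}
1. Take $\chi\in C_c^\infty(3/4,3/2)$ with $\chi(1)=1$. For any signs $s_n$, the function $\varphi(x)=\sum_ns_n4^n\chi(2^{-n}|x|)$ satisfies $\la\varphi,\pi_n\ra=s_n$ and $|\nabla\varphi(x)|\le C|x|$, with $C$ independent of the signs. Hence $\|a-a'\|_{\ell^1}\le C'W_2(\eta_a,\eta_{a'})$. Uniform vectors on $2^j$ and on $2^{j'}$ indices are at $\ell^1$-distance at least $1$. So the coefficient vectors of $\eta$ and $\eta'$ are at distance at least $0.7$.

2. The vectors $p_n=(\la\varphi,\pi_n\ra)_{\varphi\in\Psi}$ are bounded. Let $p_\infty$ be the limit of a subsequence, and let $p$ lie in the relative interior of their convex hull. Given $j$, choose $a$ uniform on $2^j$ indices far along the subsequence. Then $p+9(p_\infty-\sum_na_np_n)$ lies in the affine hull and is close to $p$. It therefore equals $\sum_nb_np_n$ for some finitely supported probability vector $b$. The measure $\eta^j=0.9\,\eta_a+0.1\,\eta_b$ has moment vector $0.9\,p_\infty+0.1\,p$.
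\end{proof}

A \emph{path of order $n$} is a continuous function $\gamma:[0,n]\to\rr$ with $\gamma(0)=2$ whose slope on each interval $[i/n,(i+1)/n]$ is constant and equal to $1$, $2$ or $3$. Enumerate the paths of all orders as $\gamma_1,\gamma_2,\dots$. Let $[y,t,\eta]$ denote the law of $(y,0)+e^{-t}\xi$, where $\xi$ has law $\eta$. Put
\[
\mathscr Z=\big\{[\gamma_j(t),t,\eta]:\ j\ge1,\ t\in\operatorname{dom}\gamma_j,\ \eta\in E_j\big\},\qquad\ell=[2,\infty)\times\{0\},
\]
and define
\begin{gather}
g_1(y)=\big(1-\dist(y,\ell)\big)_+,\qquad g_2(m)=\min\{1,\dist_{W_2}(m,\mathscr Z)\},\notag\\
f(x,m,u)=\bar m-x+\big(u_1+2g_1(\bar m),\ u_2\,g_2(m)\big).\label{eq:ex}
\end{gather}
Assumption~\ref{ass:lip} holds. Along a solution, the centered part of the measure is scaled by $e^{-t}$, and the mean $y$ satisfies
\[
\dot y_1=u_1+2g_1(y),\qquad\dot y_2=u_2\,g_2(m_t).
\]
Recall that $W_2^2$ is the sum of the squared distance between the means and the squared distance between the centered parts. In particular, $g_2(m)\ge\min\{1,\dist(\bar m,\ell)\}$. So $\dot y=u$ wherever $\dist(y,\ell)\ge1$.

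\begin{lmm}\label{lmm:exac}
The equation with the field~\eqref{eq:ex} is asymptotically controllable.
\end{lmm}

\begin{proof}
If $D(m)\le1$, bring $y_1$ and then $y_2$ to zero, and afterwards apply $u=0$. Then $D$ is nonincreasing, and it decays exponentially once $y=0$. For $R>1$, it therefore suffices to reach $y=0$ from $\ball_R$ in a time bounded in terms of $R$.

Apply $u=(\pm1,0)$ for one unit of time, and let $m^\pm$ be the two resulting states. Their centered parts coincide. The difference $z$ of the first coordinates of the means satisfies $\dot z\ge2-2|z|$, so $z(1)>1/2$.

Suppose that both states $m^\pm$ are within $\eps\le1$ of points $[\gamma_{j^\pm}(t^\pm),t^\pm,\eta^\pm]$ of $\mathscr Z$. Since $\gamma_j(t)\ge2+t$, we have $t^\pm\le R+2$. Comparing the centered parts gives $|e^{-t^+}-e^{-t^-}|\le2\eps$, and then
\[
|t^+-t^-|\le2\eps e^{R+2},\qquad W_2(\eta^+,\eta^-)\le4\eps e^{R+2}.
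\]
For a sufficiently small $\eps=\eps(R)$, Lemma~\ref{lmm:shapes} forces $j^+=j^-$, and so $z(1)\le2\eps+6\eps e^{R+2}<1/2$. This is a contradiction. Hence $g_2\ge\eps(R)$ at one of the two states.

From that state, apply $u=(0,1)$ if $y_2\ge0$, and $u=(0,-1)$ otherwise. Then
\[
\frac d{dt}|y_2|=g_2(m_t)\ge\min\{1,|y_2|\}.
\]
By Proposition~\ref{prp:est}(b), $g_2(m_t)\ge\eps(R)/2$ on an initial interval whose length depends only on $R$. So $|y_2|\ge1$ after a time bounded in terms of $R$. Now bring $y_1$ and then $y_2$ to zero. Along this route $\dist(y,\ell)\ge1$.
\end{proof}

\begin{thm}\label{thm:sharp}
The field~\eqref{eq:ex} satisfies Assumption~\ref{ass:lip} with a finite control set, and the corresponding equation has an s-stabilizing feedback. However, for every s-stabilizing feedback $k$ there is $\varrho$ such that the restriction of $k$ to $\KK_2(\varrho)\setminus\ball_1$ is not a function of finitely many moments.
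\end{thm}

\begin{proof}
Existence follows from Lemma~\ref{lmm:exac} and Theorem~\ref{thm:global}. Let $k$ be s-stabilizing, and put $\varrho=M'(3)$. Suppose that on $\KK_2(\varrho)\setminus\ball_1$ it is a function of the moments given by a finite set $\Phi$. Choose an integer $n\ge\varrho$ such that the step $1/n$ is allowed in Definition~\ref{dfn:s} for $(r,R)=(1,3)$. Put $t_i=i/n$.

Let $\Psi$ consist of the functions
\[
x\mapsto\varphi\big((\gamma(t_i),0)+e^{-t_i}x\big),
\]
where $\varphi\in\Phi$, $0\le i\le n^2$, and $\gamma$ is a path of order $n$. This set is finite. Take the corresponding measures $\eta^j$ from Lemma~\ref{lmm:shapes}.

Define a path $\gamma$ of order $n$ recursively: its slope on $[t_i,t_{i+1}]$ is $2+u^i_1$, where
\[
u^i=k\big([\gamma(t_i),t_i,\eta^1]\big).
\]
Then $\gamma=\gamma_j$ for some $j$. We claim that the $\theta$-trajectory from $[2,0,\eta^j]\in\ball_3$ is $m_t=[\gamma_j(t),t,\eta^j]$ for $t\le n$.

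Suppose that this holds at $t_i<n$. Then $2\le D(m_{t_i})\le\varrho$, by~\eqref{eq:stab}. The measure $[\gamma(t_i),t_i,\eta^1]$ has the same value of $D=\varsigma_2$ and the same $\Phi$-moments as $m_{t_i}$. Hence $k(m_{t_i})=u^i$. The curve $[\gamma_j(t),t,\eta^j]$ lies in $\mathscr Z$, so $g_1=1$ and $g_2=0$ along it. It therefore solves the equation with the control $u^i$ on $[t_i,t_{i+1}]$, and the claim follows by uniqueness.

Consequently $D(m_n)\ge\gamma_j(n)\ge n+2>M'(3)$, which contradicts~\eqref{eq:stab}.
\end{proof}

\end{document}
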